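# Optimal Rounding of the $\mathcal{L}_1$ Linear Program for Near-Separable Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nagpal, Sharma, Garg and Kumar select $r$ columns of a non-negative matrix using a linear program (LP) that minimizes the total $L_1$ residual. We ask what the optimal value $\lambda$ of this LP guarantees when the matrix is not separable. For every non-negative matrix whose $n$ columns each sum to one, and every $k\ge r$, we round the LP in deterministic polynomial time to $k$ columns that fit *each* column with error $O(\lambda/(k-r+1))$. The constant is absolute, and no conditioning assumption is made. The bound is tight up to a constant for all $2\le r\le k<n$. In particular, the integrality gap is $\Theta(n-r)$ for $r\ge2$. We also show that approximating the best total residual within $n^{1-\gamma}$ is NP-hard for every fixed $\gamma>0$, and that the original row-sum rounding has an unbounded ratio already for $r=3$ and fixed $n$.

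## CCS CONCEPTS

• **Computing methodologies** → **Non-negative matrix factorization**; • **Theory of computation** → **Rounding techniques**.

## KEYWORDS

Separable NMF, integrality gap, Markov chains

## 1 INTRODUCTION

Non-negative matrix factorization (NMF) describes data as additive mixtures of a few parts. It approximates $X\in\mathbb R_+^{m\times n}$ by a product $WH$, where $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. In separable NMF the columns of $W$ are taken from $X$. An exact factorization of this kind can be found in polynomial time when one exists [1]. Several LP-based methods also tolerate small noise if $W$ is well conditioned [4, 7, 8, 11].

These methods control the largest residual of a column. Nagpal et al. [12] pointed out that one noisy column can dominate this quantity, and proposed to minimize the sum of the residuals. They round the LP solution by keeping the rows with the largest sums, and prove correctness for noiseless input.

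The value $\lambda$ of their LP is defined for every matrix, and it is a lower bound on the error of every integral solution. This suggests a question: *if $\lambda$ is small, must a few actual columns explain the data, and can they be found?*

We answer this question for matrices with normalized columns. With $t\ge0$ additional columns, every residual can be brought down to $O(\lambda/(t+1))$. Thus the LP designed for the sum of the residuals also controls their maximum after rounding, with no loss depending on $m$, $n$, $r$ or conditioning. For $t=0$ we obtain an $O(n-r)$-approximation of the total residual. To our knowledge, this is the first polynomial-time multiplicative guarantee for this objective that uses only $r$ columns and holds in every dimension. For $r\ge2$ no rounding can improve its order relative to $\lambda$, and no polynomial-time algorithm can improve the exponent of $n$ unless P = NP.

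Section 2 gives definitions and reviews earlier work. Section 3 presents the rounding algorithm and its analysis. Section 4 contains the lower bounds, and Section 5 lists open questions.

## 2 SEPARABLE NON-NEGATIVE MATRIX FACTORIZATION

Let $x_1,\dots,x_n$ be the columns of $X$, and let $X_S$ consist of the columns indexed by $S\subseteq[n]$. Define
$$d_j(S)=\min_{z\in[0,1]^S}\|x_j-X_Sz\|_1,\qquad \mathrm{OPT}_k=\min_{|S|\le k}\sum_{j=1}^n d_j(S).$$
Two assumptions are made in [12].

**Assumption-1:** $X$ is non-negative and each of its columns sums to one. We assume this throughout.

**Assumption-2:** The columns are distinct. Our algorithm does not need this, but the instances in our lower bound theorems satisfy it.

The restriction $z\le1$ matches the LP below and matters little. If $z\ge0$ has sum $\sigma>1$, then $\|Xz-Xz/\sigma\|_1=\sigma-1\le\|x_j-Xz\|_1$. Hence, for every $z\ge0$,
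$$\Big\|x_j-\frac{Xz}{\max(1,\|z\|_1)}\Big\|_1\le2\|x_j-Xz\|_1. \tag{1}$$
Our lower bounds hold without the restriction. They use the following fact: if $\|\varphi\|_\infty\le1$ and $\varphi^Tx_s\le0$ for all $s\in S$, then
$$\|x_j-X_Sz\|_1\ge\varphi^Tx_j\quad\text{for all }z\ge0. \tag{2}$$

### 2.1 Related Algorithms and Techniques

**AGKM and Hottopixx:** The guarantees of Arora et al. [1] and Bittorf et al. [4] require each column of $W$ to be far from the convex hull of the others. Gillis [7], Gillis and Luce [8] and Mizutani [11] refined Hottopixx and handled duplicate columns. For example, [11] recovers $W$ within $136(r+1)\epsilon/\kappa$ when the noise per column is $\epsilon<\kappa\omega/(578(r+1))$. Here $\kappa$ and $\omega$ measure the separation of the columns of $W$. Such bounds say nothing when the separation is below the noise. We ask only for a small residual, and need no separation.

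**Sparse hulls:** Suppose that a point set in the Euclidean unit ball lies within distance $\epsilon$ of the convex hull of $r$ of its points. Blum, Har-Peled and Raichel [5] find $O(r/\epsilon^{2/3})$ points with error $O(\epsilon^{1/3})$, or $O(mr\log r)$ points with error $\epsilon$. Van Buskirk, Raichel and Ruozzi [13] give a conic version of the first result. For the sum of Euclidean distances, Klimenko, Raichel and Van Buskirk [9] give an exact algorithm in the plane, NP-hardness in three dimensions, and approximations with additional points in fixed dimension.

**Markov chain reduction:** We read the LP solution as a Markov chain and eliminate states by stochastic complementation [10]. Avena and Gaudillière [3] showed that the mean time to reach the roots of a random spanning forest, averaged over the forest, does not depend on the starting state. Avena et al. [2] use these roots to balance hitting times against the transition rates of the reduced chain. Such averaged identities suggested the first phase of our algorithm. Our second phase produces a single set that is good for all starting states. It follows the pattern of De Giorgi's level-set iteration from elliptic regularity theory.

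## 3 ROUNDING THE $L_1$ LINEAR PROGRAM

The formulation of [12] is
$$\lambda=\min_{C,\,a}\ \|X-XC\|_{1,1}\quad\text{subject to}\quad 0\le c_{ij}\le a_i\ \ \forall i,j,\qquad\sum_i a_i\le r, \tag{3}$$
where $\|\cdot\|_{1,1}$ adds the absolute values of all entries. Requiring $a\in\{0,1\}^n$ gives $\mathrm{OPT}_r$, so $\lambda\le\mathrm{OPT}_r\le n-r$.

Fix $k\ge r$ and an optimal solution $(C,a)$, and let $\epsilon_j$ be the residual of column $j$. Assume for now that $\lambda>0$, and put
$$\theta=\frac{1100\,\lambda}{3(k-r+1)},\qquad P_{ji}=\frac{(1-\lambda/n)\,c_{ij}}{\max(1,\sum_{i'}c_{i'j})},\qquad e_j=\frac{2\epsilon_j+\lambda/n}{\theta},\qquad E=\sum_je_j .$$
The rows of $P$ have sums below one. Using (1), we have
$$0\le P_{ji}\le a_i,\qquad\Big\|x_j-\sum_iP_{ji}x_i\Big\|_1\le\theta e_j,\qquad e_j\ge\frac{E}{3n},\qquad E=\frac{9(k-r+1)}{1100}. \tag{4}$$

Consider a walk that pays $e_j$ at state $j$ and then moves to $i$ with probability $P_{ji}$. With the remaining probability it stops. For $S\subseteq[n]$ and $U=[n]\setminus S$, define the following.

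- $G$ is the $n\times n$ matrix equal to $(I-P_{UU})^{-1}\ge0$ on $U\times U$ and to zero elsewhere.
- $h=Ge$ is the expected payment before the walk reaches $S$ or stops. It is the unique vector with $h=0$ on $S$ and $(I-P)h=e$ on $U$.
- For $s\in S$, $\pi_s(i)$ is the probability that the walk from $i$ first enters $S$ at $s$. Thus $\pi_s$ is the unique vector that agrees on $S$ with the indicator of $s$ and has $(I-P)\pi_s=0$ on $U$. Note that $\sum_s\pi_s\le1$.
- $Q_{ss'}=(P\pi_{s'})(s)$ is the reduced chain on $S$. Its row sums are below one.

For $s\in S$, set
$$\alpha_s=1-Q_{ss},\qquad\beta_s=\sum_{s'\ne s}Q_{s's},\qquad f_s=e_s+(Ph)(s),\qquad D_s=\frac{f_s}{\alpha_s},\qquad\mu_s=e^T\pi_s .$$
We track the totals
$$A=\sum_{s\in S}\alpha_s,\qquad B=\sum_{s\in S}f_s,\qquad\Phi=e^Th,$$
and, for a level $T\ge1$, the sums
$$F_0(T)=\sum_{h(i)>T}e_i,\qquad F_1(T)=\sum_{h(i)>T}e_i\,(h(i)-T),\qquad F_2(T)=\sum_{h(i)>T}e_i\,\frac{(h(i)-T)^2}{h(i)} .$$
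All these quantities are recomputed whenever $S$ changes.

---

**Algorithm 1: Rounding by deletion and insertion**

**Input:** A matrix $X$ satisfying Assumption-1, and integers $r\le k$.
**Output:** An index set $S$ and a matrix $H\ge0$ with $X\approx X_SH$.

1. Solve LP (3), form $P$ and $e$, and set $S=[n]$. (The case $\lambda=0$ is treated at the end of Section 3.1.)
2. While $A>2E$, delete the index $v\in S$ that minimizes $D_v(\beta_v-\alpha_v+\mu_v)/\alpha_v$.
3. For each stage $l=0,1,\dots$ with $4^l\le3n$, put $\delta_l=2^{-l}$ and $T_l=3-2\delta_l$. While $F_2(T_l)>\delta_l^2F_0(T_l)/12$, insert the index $v$ with $h(v)>T_l$ that maximizes
$$g(v)=\sum_{h(i)>T_l}e_i\Big(1-\frac{T_l}{h(i)}\Big)G_{iv}.$$
4. Return $S$ and $H_{sj}=\pi_s(j)$.

---

The term $\beta_v-\alpha_v$ is the sum of row $v$ of the reduced coefficient matrix $Q^T$, minus one. Step 2 therefore keeps the preference of [12] for large row sums. However, it removes one column at a time and substitutes that column's representation wherever the column was used. Step 3 repairs the columns in which these substitutions have accumulated too much error.

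### 3.1 Correctness for an Arbitrary Normalized Matrix

**THEOREM 3.1.** *Let $X$ satisfy Assumption-1 and let $1\le r\le k<n$. Algorithm 1 returns a set $S$ with $|S|\le k$, and a matrix $H\ge0$ with column sums at most one, such that*
$$\max_j\|x_j-X_SH_{\cdot j}\|_1\le\frac{1100\,\lambda}{k-r+1}.$$
*For rational $X$ it runs in deterministic polynomial time. After $S$ is padded to size $k$,*
$$\sum_jd_j(S)\le1100\,\frac{n-k}{k-r+1}\,\lambda .$$

We first show that it suffices to make both $A$ and $h$ small. We then compute the effect of changing $S$ by one index. With these formulas we show that Step 2 makes $A$ small while keeping $h$ small on average. Finally, Step 3 makes $h$ small everywhere while keeping $A=O(E)$.

**Claim 1:** For every $S$, we have $|S|\le r+A$ and $\|x_j-\sum_s\pi_s(j)x_s\|_1\le\theta h(j)$ for all $j$.

*Proof:* By (4),
$$|S|-A=\sum_sQ_{ss}=\sum_i\sum_sP_{si}\pi_s(i)\le\sum_ia_i\sum_s\pi_s(i)\le r.$$
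The vectors $y_j=x_j-\sum_s\pi_s(j)x_s$ vanish for $j\in S$. For $j\in U$ they satisfy $y_j-\sum_iP_{ji}y_i=x_j-\sum_iP_{ji}x_i$. Hence
$$y_j=\sum_iG_{ji}\Big(x_i-\sum_{i'}P_{ii'}x_{i'}\Big),$$
and (4) gives $\|y_j\|_1\le\theta\,(Ge)(j)$. ∎

**Claim 2:** Let $v\in S$, and let primes denote the quantities for $S'=S\setminus\{v\}$. Then
$$\pi_v=\alpha_vG'_{\cdot v},\qquad h'=h+D_v\pi_v,\qquad\Phi'-\Phi=\mu_vD_v,$$
$$B'-B=(\beta_v-\alpha_v)D_v,\qquad\alpha_v\le A-A'\le\alpha_v+\beta_v .$$

*Proof:* The vector $\pi_v$ vanishes on $S'$. Also $(I-P)\pi_v$ equals $\alpha_v$ at $v$ and zero on $U$. This gives the first identity.

At $v$, the vector $(I-P)h$ equals $e_v-f_v$, and $(I-P)\pi_s$ equals $-Q_{vs}$ for $s\in S'$. By uniqueness,
$$h'=h+D_v\pi_v,\qquad\pi'_s=\pi_s+\frac{Q_{vs}}{\alpha_v}\pi_v .$$
The formula for $\Phi'$ follows. For $s\in S'$ we also get
$$f'_s=f_s+Q_{sv}D_v,\qquad\alpha'_s=\alpha_s-Q_{sv}Q_{vs}/\alpha_v.$$
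Summing over $S'$ and using $0\le Q_{vs}\le\alpha_v$ proves the last two statements. ∎

**Claim 3:** At the end of Step 2, $A\le2E$ and $B+\Phi\le3E$.

*Proof:* The loop ends, because $A=0$ for the empty set. The quantity $\Lambda=B+\Phi$ starts at $E$. By Claim 2, deleting $v$ changes it by $\Delta_v=D_v(\beta_v-\alpha_v+\mu_v)$.

The row sums of $Q$ are at most one, so $\sum_v\beta_v\le\sum_v\alpha_v$. Also $\sum_v\mu_v\le E$. These facts and the Cauchy–Schwarz inequality give
$$\sum_{v\in S}\frac{\Delta_v}{D_v}\le E,\qquad\sum_{v\in S}\frac{\alpha_v}{D_v}=\sum_{v\in S}\frac{\alpha_v^2}{f_v}\ge\frac{A^2}{B}\ge\frac{A^2}{\Lambda}.$$
The deleted index therefore has $\Delta_v/\alpha_v\le E\Lambda/A^2$. Since $\alpha_v\le A-A'$,
$$\Lambda'\le\Lambda\exp\big(E(A-A')/A^2\big).$$
If there are no deletions, we are done. Otherwise let $A_1>\dots>A_L>2E$ be the values of $A$ before the successive deletions, and let $A_{L+1}\ge0$ be the final value. Then
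$$\sum_{i=1}^L\frac{A_i-A_{i+1}}{A_i^2}\le\sum_{i<L}\Big(\frac1{A_{i+1}}-\frac1{A_i}\Big)+\frac1{A_L}\le\frac2{A_L}<\frac1E .$$
So $\Lambda$ grows by a factor of at most $\exp(1)<3$. ∎

**Claim 4:** An insertion in stage $l$ increases no entry of $h$, and it does not increase $A+B+24F_1(T_l)/\delta_l^2$.

*Proof:* Write $T=T_l\ge1$. Let $h$ and $G$ refer to the set $S$ before $v$ is inserted, and put $w=h(v)/G_{vv}$.

Apply Claim 2 to the set $S\cup\{v\}$. In that set, $\alpha_v=1/G_{vv}$ and $D_v=h(v)>1$. The insertion therefore lowers $h(i)$ by $wG_{iv}$, which lies in $[0,h(i)]$. It raises $A+B$ by at most
$$\alpha_v+\beta_v+(\alpha_v-\beta_v)D_v\le2\alpha_vD_v=2w .$$

If $h(i)>T$ and $0\le d\le h(i)$, then
$$(h(i)-d-T)_+\le\Big(1-\frac d{h(i)}\Big)(h(i)-T).$$
Taking $d=wG_{iv}$ shows that $F_1(T)$ falls by at least $w\,g(v)$. It remains to show that $g(v)\ge\delta_l^2/12$.

Let $V=\{i:h(i)>T\}$ and $\bar h=(h-T)_+$. Let $\bar e$ equal $e$ on $V$ and zero elsewhere. On $U$ we have $h=e+Ph$, and the row sums of $P$ are at most one. Hence $\bar h\le\bar e+P\bar h$ on $U$. Since $\bar h=0$ on $S$, this gives $\bar h\le G\bar e$. Consequently,
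$$\sum_{v'\in V}e_{v'}g(v')=\sum_{i\in V}e_i\Big(1-\frac T{h(i)}\Big)(G\bar e)(i)\ge F_2(T)>\frac{\delta_l^2}{12}\sum_{v'\in V}e_{v'} .$$
The maximizer of $g$ on $V$ thus has the required value. ∎

**Claim 5:** At the end of Step 3, $h\le3$ and $A\le122E$.

*Proof:* Let $p_l$ and $q_l$ be the values of $F_0(T_l)$ and $F_1(T_l)$ when stage $l$ begins. Since $h$ does not increase, the stage ends with $F_2(T_l)\le\delta_l^2p_l/12$.

We have $T_{l+1}=T_l+\delta_l<3$. So whenever $h(i)>T_{l+1}$,
$$\frac{(h(i)-T_l)^2}{h(i)}\ge\frac{\delta_l}{3}\max\{\delta_l,\ h(i)-T_{l+1}\}.$$
Multiplying by $e_i$ and summing gives
$$p_{l+1}\le p_l/4,\qquad q_{l+1}\le\delta_lp_l/4 .$$
In particular $p_l\le4^{-l}E$. Once $4^l>3n$, this is smaller than every $e_i$ by (4). At that point no entry of $h$ exceeds $T_l<3$.

Let $A^\circ,B^\circ,\Phi^\circ$ be the values after Step 2. By Claim 4, stage $0$ raises $A+B$ by at most $24q_0\le24\Phi^\circ$. Stage $l+1$ raises it by at most
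$$24q_{l+1}/\delta_{l+1}^2\le24p_l/\delta_l\le24E\,2^{-l}.$$
By Claim 3, the final value of $A$ is therefore at most
$$A^\circ+B^\circ+24\Phi^\circ+48E\le2E+72E+48E=122E.\qquad∎$$

We now complete the proof of Theorem 3.1. By (4), $122E<k-r+1$. Claims 1 and 5 give $|S|<k+1$, and they bound every residual by $3\theta$. The bound on the sum follows because selected columns have zero residual.

There are at most $n$ deletions, $n$ insertions and $O(\log n)$ stages. Each requires the inverse of one principal submatrix of the rational matrix $I-P$, so the running time is polynomial.

Finally, suppose that $\lambda=0$. Then every $\epsilon_j$ is zero. For any $\lambda'\in(0,1)$, the argument above applies with $\lambda'$ in place of $\lambda$ and the upper bound $\lambda'/n$ in place of $\epsilon_j$. Take $k=r$ and let $\lambda'\to0$. As there are finitely many subsets, some $r$ columns generate all the others, so the convex hull of the columns has at most $r$ vertices. In this case the algorithm repeatedly deletes a column lying in the convex hull of the remaining ones. This leaves one copy of each vertex and gives an exact factorization. ∎

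## 4 WORST-CASE INSTANCES

We now examine the limits of the LP, of polynomial-time algorithms in general, and of the rounding rule of [12].

### 4.1 Instance Design

We use three families. Throughout, $b_i$ denotes a unit coordinate vector.

**(a) Hadamard columns.** Let $u\ge2$ and $n'\ge32u$, and choose a power of two $N$ with $4u\le N<8u$. Let $\mathbf 1,\sigma_1,\dots,\sigma_{N-1}\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Take the columns $b_1,\dots,b_N$. Divide the remaining $n'-N$ columns as evenly as possible among copies of the vectors $y_l=(\mathbf 1+\sigma_l)/N$. Each $y_l$ occurs at least $n'/N-2\ge n'/(2N)$ times.

**(b) Exact cover columns.** Take $p$ triples in a ground set $\Omega$ of size $3q$. It is NP-complete to decide whether $q$ of them cover $\Omega$ [6]. Use one coordinate for each element of $\Omega$, and $q+1$ further coordinates $1,\dots,q+1$. Include the column $\mathbf 1_J/3$ for each triple $J$. For each $l\in[q+1]$, include $M$ copies of $b_l$ and $M$ copies of $y_l=b_l/2+\mathbf 1_\Omega/(6q)$. Set $r=2q+1$.

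**(c) A small triangle and an isolated column.** Use coordinates $0,\dots,4$, and let $0<\delta\le0.01$. Take $w=b_4$ and $v_i=(1-\delta)b_0+\delta b_i$ for $i=1,2,3$. For each pair $i<i'$, add a group $\Gamma_{ii'}$ of $1000$ distinct columns $\tau v_i+(1-\tau)v_{i'}$ with $\tau\in[0.45,0.55]$. Set $r=3$.

### 4.2 Results

**THEOREM 4.1.** *For all $2\le r\le k<n$, there is a matrix with $n$ columns satisfying Assumptions 1 and 2 for which*
$$\mathrm{OPT}_k\ge\frac{n-k}{300\,(k-r+1)}\,\lambda>0 .$$
*Hence both bounds of Theorem 3.1 are tight up to a constant in this range, and the worst-case value of $\mathrm{OPT}_r/\lambda$ is $\Theta(n-r)$.*

*Proof:* Put $u=k-r+2$ and $n'=n-r+2$. We first find a normalized matrix $Y$ with $n'$ columns, and numbers $L,R>0$, with three properties:

- LP (3) with budget $2$ has a solution of value at most $L$ in which every column of $C$ sums to one.
- Any $u$ columns leave total residual at least $R$.
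- $R/L\ge(n-k)/(128u)$.

If $n'<32u$, take $Y=I$ and represent every column by the first one. We may then take $L=64u$ and $R=n'-u=n-k$.

Otherwise take family (a), and set $a_i=2/N$ on the unit columns. Each $y_l$ is then represented exactly. Represent the unit columns with the coefficients used for $y_1$. The value is at most $2N<16u=L$.

Now select any $u$ columns. At least $N-1-u\ge N/2$ of the vectors $y_l$ have no selected copy. For such an $l$, obtain $\varphi$ from $\sigma_l$ by changing $+1$ to $0$ at the coordinates of the selected unit columns. Then $\varphi$ is non-positive on those columns, and $\varphi^Ty_{l'}\le\sigma_l^Ty_{l'}=0$ for $l'\ne l$. Moreover, $\varphi^Ty_l\ge1-2u/N\ge1/2$. By (2) we may take
$$R=\frac N2\cdot\frac{n'}{2N}\cdot\frac12=\frac{n'}8 .$$

To build $X$, multiply each column of $Y$ by $\delta=1/(2n)$. Give each column mass $\zeta>0$ on a new coordinate of its own, and mass $1-\delta-\zeta$ on one new common coordinate. Append $r-2$ unit columns on further new coordinates. The columns are now distinct, and $\lambda\le\delta L+2\zeta n$.

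A selection of $k$ columns that omits an appended column has total residual at least $1\ge\delta R$. Any other selection contains at most $u$ columns derived from $Y$. Its total residual is then at least $\delta R$ on the coordinates of $Y$ alone. Since $u\le2(k-r+1)$, the stated inequality holds for small $\zeta$. Theorem 3.1 and $\mathrm{OPT}_k>0$ imply $\lambda>0$.

Finally, at most $n-k$ residuals are non-zero. So every selection leaves some column with residual at least $\lambda/(300(k-r+1))$. ∎

The condition $r\ge2$ is needed. If $r=1$, then $\|Xa-XC_{\cdot j}\|_1\le1-\sum_ic_{ij}\le\epsilon_j$, so $x_j$ is within $2\epsilon_j$ of $Xa$. Choosing the column nearest to $Xa$ gives $\mathrm{OPT}_1\le4\lambda$.

**THEOREM 4.2.** *For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}_r$ within a factor $n^{1-\gamma}$ under Assumptions 1 and 2, when $m$ and $r$ are part of the input.*

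*Proof:* Use family (b). If a cover exists, select its $q$ triples and one copy of each $b_l$. All copies of $b_l$ and $y_l$ are then represented exactly, and the total residual is at most $p$.

Suppose that no cover exists, and select any $r$ columns. There are two cases.

- *Some $b_l$ has no selected copy.* Apply (2) with $\varphi=b_l-\mathbf 1_\Omega$. Each of the $M$ copies of $b_l$ has residual at least $1$.
- *Every $b_l$ has a selected copy.* At most $q$ other columns are selected. So some $y_l$ has no selected copy, and some $o\in\Omega$ lies in no selected triple. Apply (2) with $\varphi=b_o-\sum_{l'\in[q+1]\setminus\{l\}}b_{l'}$. Each copy of $y_l$ has residual at least $1/(6q)$.

To make the columns distinct, multiply each by $1-1/n$ and give it mass $1/n$ on a new coordinate of its own. The optimum is now at most $p+2$ if a cover exists, and at least $M/(12q)$ otherwise. Since $n=p+2(q+1)M$, the ratio of these bounds exceeds $n^{1-\gamma}$ for a suitable $M=(p+q)^{O(1/\gamma)}$. ∎

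**THEOREM 4.3.** *In family (c), where $m=5$, $n=3004$ and $r=3$, we have $\lambda\le2\delta$ and $\mathrm{OPT}_3\le2n\delta$. For every optimal solution of LP (3), the three largest row sums select columns that leave $w$ with residual $1$, even if the coefficients are refitted.*

*Proof:* Set $a_w=1$ and $a_{v_i}=2/3$. The column $w$ and all the groups are represented exactly. Each $v_i$ is represented by $\frac23v_i+\frac13v_{i'}$, for any $i'\ne i$, with error $2\delta/3$. Hence $\lambda\le2\delta$. Selecting $w$ and $v_1$ gives $\mathrm{OPT}_3\le2n\delta$.

Take any optimal solution. Coordinate $4$ shows that $a_w\ge0.98$ and that the row of $w$ has sum at most $1.02$. It suffices to prove that the row of each $v_i$ has sum above $2$. Then $w$ is not selected, and its support is disjoint from that of every other column.

Suppose, by symmetry, that the row of $v_3$ has sum at most $2$. Then $\sum_j(\epsilon_j/\delta+c_{v_3j})\le4$. So each group contains a column $j$ with $\epsilon_j/\delta+c_{v_3j}\le0.004$. Restrict to coordinates $1,2,3$ and divide by $\delta$. This column is then reproduced within $0.004$ without using $v_3$.

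For the column in $\Gamma_{13}$, coordinate $2$ shows that its total coefficient on $\Gamma_{23}$ is at most $0.004/0.45<0.01$. Coordinate $3$ shows that its total coefficient on $\Gamma_{13}\cup\Gamma_{23}$ is at least $0.446/0.55>0.81$. Thus the $a_i$ sum to at least $0.8$ on $\Gamma_{13}$, and likewise on $\Gamma_{23}$.

The column in $\Gamma_{12}$ has total coefficient at least $0.996$ on columns other than $v_3$ and $w$. By coordinate $3$, less than $0.01$ of this lies on $\Gamma_{13}\cup\Gamma_{23}$. So the $a_i$ sum to at least $0.98$ on $\Gamma_{12}\cup\{v_1,v_2\}$.

Altogether, $\sum_ia_i\ge2(0.98)+2(0.8)>3$, a contradiction. ∎

As $\delta\to0$, the approximation ratio of the row-sum rule is therefore unbounded at a fixed problem size. On the same instances, Algorithm 1 has every residual at most $2200\,\delta$.

## 5 CONCLUSIONS AND FUTURE WORK

For normalized data and $2\le r\le k<n$, we have determined up to a constant what the $L_1$ linear program guarantees. In the worst case, $k$ columns leave a largest residual of order $\lambda/(k-r+1)$ and a total residual of order $(n-k)\lambda/(k-r+1)$. One deterministic rounding achieves both bounds.

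The guarantee concerns the fit and does not assert recovery of a planted $W$. It is informative when the total residual is small compared with $k-r+1$. For noise spread evenly over many columns and a well-conditioned $W$, the bounds of [7, 8, 11] can be stronger. We have not optimized the constant $1100$ or evaluated the algorithm numerically. It remains open to find the best constant, and to decide whether a polynomial-time algorithm can achieve ratio $o(n)$ with only $r$ columns.
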